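# Sharp Limits on Compressing the Covariance Constraint in Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance constraint on an $m$-dimensional random vector brings about $m^2/2$ multipliers into a distributionally robust optimization (DRO) model. Vector splitting keeps roughly a $1/P$ fraction of them and loses a factor of at most $\sqrt P$. We ask whether any other compression, fixed independently of the decision, can do better. For unrestricted support and losses that are maxima of $K$ absolute linear forms, we prove that every convex approximation whose pieces share $M$ variables loses a factor of order at least $\sqrt{m\min\{K,m\}/(M+m)}$. The approximation may use arbitrary cones and any number of unshared variables. Splitting is therefore optimal up to an absolute constant when $K\ge m$. The bound for $K=m$ also holds for every enlargement of the ambiguity set that is described by $M$ generalized moments. For enlargements described by the mean and quadratic moments, we find the sharp constant. With as many moments as splitting uses, every such set loses a factor $(1-o(1))\sqrt P$ on a two-piece loss, provided that the sub-vector length $m/P$ grows faster than $\log^3m$. This follows from an asymptotically exact Turán theorem for spaces of symmetric matrices.

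*Key words:* distributionally robust optimization, moment information, vector splitting, semidefinite programming, Turán's theorem, Lovász number

## 1. Introduction

Moment-based DRO protects a decision against all distributions that agree with given mean and covariance information. For a piecewise linear convex loss, the model of Delage and Ye (2010) is a semidefinite program (SDP) with one matrix constraint per piece. These constraints share an $m\times m$ matrix of multipliers, which makes the model expensive in high dimension.

Several methods shrink this matrix. Cheng et al. (2018) keep the leading principal components, and Jiang et al. (2023) optimize the retained subspace together with the decision. Chen et al. (2019) impose finitely many members of an infinite family of moment constraints. Padmanabhan et al. (2018) exploit block-diagonal correlation information, and Wiesemann et al. (2014) give a general framework for replacing covariance by other moments.

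Our starting point is the vector splitting method of Cheramin et al. (2022). They cut the whitened random vector into $P$ sub-vectors and discard the correlations between them. If every piece of the loss is nonnegative at the mean for an optimal decision, the optimal value grows by a factor of at most $\sqrt P$. Their Example 1 attains this factor.

That example settles the analysis of one method. It leaves open what accuracy is possible at a given size. One could spend the same number of multipliers on overlapping blocks, on dense quadratic forms or on nonquadratic moments. One could also use a convex formulation that does not come from an ambiguity set.

Earlier lower bounds do not answer this question. Blekherman et al. (2020), Fawzi (2018) and Song and Parrilo (2021) study approximations of the positive semidefinite (PSD) cone by small matrix constraints. They restrict the order and number of the constraints, which we leave free. For quadratic moments, the rank bound of Barvinok (1995) and Pataki (1998) implies a loss of about $P^{1/4}$. This is the best earlier bound for our question that we know. Turán's theorem (Turán 1941) gives the order $\sqrt P$ when the retained moments are individual entries of the whitened covariance matrix.

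Our contributions are as follows.

1. We bound from below the ratio of every convex approximation with $M$ shared variables (Theorem 1). For $K\ge m$ and $3m\le M\le m^2$, splitting attains the bound up to a constant. For $K<m$, a rescaled random splitting attains it when $Cm\le M\le mK/\log^2(2K)$.
2. We show that every enlargement of the ambiguity set described by $M$ generalized moments loses a factor $\Omega(m/\sqrt{M+m})$ on some loss (Corollary 2). A bounded ratio thus needs $\Omega(m^2)$ moments, whatever their form.
3. For quadratic moments, we show that no set of the same size as the split set has ratio below $\sqrt P/2$ if $m/P\ge10$. If $m/P\gg\log^3m$, none has ratio below $(1-o(1))\sqrt P$ (Corollary 3).
4. We obtain the last statement from a Turán theorem for arbitrary spaces of matrices (Theorem 3). For dimensions $N\gg n\log^3n$, it gives an asymptotically sharp lower bound on the Lovász number of Duan et al. (2013) for noncommutative graphs on $\mathbb C^n$. Weaver (2019) studies a different quantum Turán problem, which concerns exact cliques and anticliques.

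Our lower bounds concern approximations that must be accurate for every decision. They may depend on the mean and covariance, but not on the feasible region. Some restriction of this kind is necessary: once an instance is solved, its optimal multiplier gives a single quadratic moment that reproduces the optimal value. The bounds are on size, not on running time.

Section 2 states the model. Section 3 treats general convex approximations, Section 4 treats quadratic moments, and Section 5 concludes.

### Notation

We write $[K]=\{1,\dots,K\}$, and $\mathbb S^m$ for the symmetric $m\times m$ matrices. The Euclidean norm is $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $A\bullet B=\operatorname{tr}(A^\top B)$. The letters $c$ and $C$ denote positive absolute constants.

## 2. Moment-based Ambiguity Set

We take the support to be $\mathbb R^m$. After centering, whitening and scaling, the ambiguity set of Delage and Ye is

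$$\mathcal D=\{\mathbb P:\ |\mathbb E_{\mathbb P}\,\xi|^2\le\gamma_1,\ \ \mathbb E_{\mathbb P}\,\xi\xi^\top\preceq I\},$$

where $\gamma_1\ge0$ is arbitrary. For $A=(a_1,\dots,a_K)\in\mathbb R^{m\times K}$, let

$$f_A(\xi)=\max_{k\in[K]}|a_k^\top\xi|,\qquad \Phi(A)=\sup_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}f_A(\xi).$$

We regard $A$ as the decision. These losses satisfy the hypotheses of the $\sqrt P$ guarantee. A gap at one matrix $A$ is a gap between optimal values for the feasible region $\{A\}$. For a probability vector $p$, put $D_p=\operatorname{diag}(\sqrt{p_1},\dots,\sqrt{p_K})$.

**Lemma 1.** *We have $\Phi(A)=\max_p\|AD_p\|_*$, and a finitely supported distribution attains the supremum. In particular,*

$$\|A\|_*/\sqrt K\ \le\ \Phi(A)\ \le\ \sqrt{\operatorname{rank}A}\ \max_k|a_k|.\tag{1}$$

*Proof.* Given $p$, choose $V=(v_1,\dots,v_K)$ with $\|V\|\le1$ and $AD_p\bullet V=\|AD_p\|_*$. Let $\xi=\pm v_k/\sqrt{p_k}$, with probability $p_k/2$ for each sign. This distribution is in $\mathcal D$, and its expected loss is at least $\|AD_p\|_*$.

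Conversely, let $\mathbb P\in\mathcal D$. Let $\Omega_k$ be the event that $k$ is the first maximizing index, and $p_k=\mathbb P(\Omega_k)$. Put $v_k=\mathbb E[\operatorname{sign}(a_k^\top\xi)\,\xi\,1_{\Omega_k}]/\sqrt{p_k}$, or $v_k=0$ if $p_k=0$. By Cauchy–Schwarz, $VV^\top\preceq\mathbb E\xi\xi^\top\preceq I$. Hence $\mathbb Ef_A=AD_p\bullet V\le\|AD_p\|_*$.

For (1), take $p$ uniform on the left and use $\|B\|_*\le\sqrt{\operatorname{rank}B}\,\|B\|_F$ on the right. □

Now split the coordinates into $P$ groups of size at most $d$, and let $A_1,\dots,A_P$ be the row blocks of $A$. For our losses, the split formulation is

$$\Phi_{\rm s}(A)=\inf\Big\{s+\operatorname{tr}Q:\ Q=\operatorname{diag}(Q_1,\dots,Q_P),\ \begin{pmatrix}s&a_k^\top/2\\a_k/2&Q\end{pmatrix}\succeq0\ \ \forall k\in[K]\Big\}.\tag{2}$$

The inequalities below are a special case of Proposition 7 of Cheramin et al. (2022).

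**Proposition 1.** *We have $\Phi_{\rm s}(A)=\max_p\sum_i\|A_iD_p\|_*$ and $\Phi\le\Phi_{\rm s}\le\sqrt P\,\Phi$.*

*Proof.* By Schur complements, (2) is the infimum of $\operatorname{tr}Q+\frac14\max_p\sum_kp_ka_k^\top Q^{-1}a_k$ over block-diagonal $Q\succ0$. The minimax theorem lets us minimize over each block first, which gives the formula. The first inequality is then the triangle inequality. The second holds because a stack of $P$ matrices of norm at most one has norm at most $\sqrt P$. □

## 3. General Convex Approximations

In (2), the pieces interact only through $s$ and $Q$. We retain this feature and allow everything else to be arbitrary.

**Definition 1.** A *convex approximation with $M$ shared variables* is a function

$$\Psi(A)=\inf\{\beta_1:\ \beta\in\mathbb R^M,\ (a_k,\beta)\in\mathcal K_k\ \ \forall k\in[K]\},\tag{3}$$

where the sets $\mathcal K_k\subseteq\mathbb R^m\times\mathbb R^M$ are convex. It has *ratio* $\alpha$ if $\Phi(A)\le\Psi(A)\le\alpha\Phi(A)$ for all $A$.

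Projections of convex sets are convex, so each piece may have its own auxiliary variables and cones. Constraints on $\beta$ alone can be included in $\mathcal K_1$. Approximations from below are covered after multiplication by a constant. Counting the objective as a variable, (2) has at most $m(d+1)/2+2$ shared variables.

### 3.1. Lower Bound

**Theorem 1.** *Every convex approximation with $M$ shared variables has ratio*

$$\alpha\ \ge\ \frac1{1700}\sqrt{\frac{m\min\{K,m\}}{M+m}}.$$

We will show that many low-rank inputs, after a perturbation, are certified by the same $\beta$. Their columns can then be exchanged, which gives an input of high rank with a cheap certificate. The exchange is the rectangle argument of communication complexity, which Yannakakis (1991) applied to linear programs. The volume count is in the spirit of Larsen and Nelson (2017). It uses the following consequence of an averaging argument of S. Stein (1956).

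**Lemma 2.** *Let $\mathcal B\subset\mathbb R^M$ be a polytope and $\eta>0$. There are $\bar\beta\in\mathcal B$ and a set $\mathcal N\subseteq\mathcal B$ of at most $(2+4/\eta)^M$ points with the following property. For every $\beta\in\mathcal B$, some $b\in\mathcal N$ satisfies $\bar\beta+(b-\beta)/\eta\in\mathcal B$.*

*Proof.* Passing to the affine hull, we may assume that $\mathcal B$ has full dimension. The function $x\mapsto\operatorname{vol}(\mathcal B\cap(2x-\mathcal B))$ vanishes outside $\mathcal B$ and has integral $2^{-M}\operatorname{vol}(\mathcal B)^2$. So for some $\bar\beta\in\mathcal B$, the symmetric body $\mathcal B_0=(\mathcal B-\bar\beta)\cap(\bar\beta-\mathcal B)$ has volume at least $2^{-M}\operatorname{vol}\mathcal B$.

Let $\mathcal N\subseteq\mathcal B$ be maximal such that no two of its points differ by an element of $\eta\mathcal B_0$. The sets $b+\frac\eta2\mathcal B_0$ are disjoint and lie in a translate of $(1+\frac\eta2)\mathcal B$. Comparing volumes bounds the size of $\mathcal N$. By maximality, each $\beta\in\mathcal B$ has some $b\in\mathcal N$ with $b-\beta\in\eta\mathcal B_0\subseteq\eta(\mathcal B-\bar\beta)$. □

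*Proof of Theorem 1.* If $K>m$, fix the last $K-m$ columns at zero and absorb their constraints into $\mathcal K_1$. We may thus assume $K\le m$. Put $r=\lceil160M/m\rceil$ and $\eta=1/64$. Since $r\le160(M+m)/m$, it suffices to prove

$$\alpha\ge\tfrac1{128}\sqrt{K/r}.\tag{4}$$

As $\alpha\ge1$, we may also assume $r\le K/4096$.

*Step 1: low-rank inputs.* For $G=(g_1,\dots,g_r)\in\{\pm1\}^{m\times r}$, let $A(G)$ be the $m\times K$ matrix whose columns run cyclically through $g_1/\sqrt m,\dots,g_r/\sqrt m$. By (1), there is a vector $\beta(G)$, feasible in (3) for $A(G)$, with $\beta_1(G)\le2\alpha\sqrt r$.

Let $\mathcal P$ be the convex hull of the pairs $(A(G),\beta(G))$. Every $(A,\beta)\in\mathcal P$ satisfies the constraints of (3), as well as

$$\beta_1\le2\alpha\sqrt r,\qquad\|A\|_*\le\sqrt{rK},\qquad\max_k|a_k|\le1.$$

*Step 2: a common certificate.* Apply Lemma 2 to the projection $\mathcal B$ of $\mathcal P$ onto $\beta$. One point $b$ serves a family $\mathcal G$ that contains at least a $258^{-M}$ fraction of the sign matrices. Choose $\bar A$ with $(\bar A,\bar\beta)\in\mathcal P$. For $G\in\mathcal G$, choose $A'(G)$ with

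$$\big(A'(G),\ \bar\beta+(b-\beta(G))/\eta\big)\in\mathcal P.$$

Average $(A(G),\beta(G))$, $(\bar A,\bar\beta)$ and this pair with weights $\frac12$, $\frac{1-\eta}2$ and $\frac\eta2$. This gives

$$\Big(\tfrac12\big[A(G)+(1-\eta)\bar A+\eta A'(G)\big],\ \beta^*\Big)\in\mathcal P,\qquad\beta^*=\tfrac12(b+\bar\beta).\tag{5}$$

The vector $\beta^*$ is the same for all $G\in\mathcal G$.

*Step 3: the family spans many directions.* Let $\Pi$ be an orthogonal projection of rank at most $m/4$. For a uniform sign vector $g$ and an independent standard Gaussian vector $z$,

$$\mathbb Ee^{|\Pi g|^2/4}=\mathbb Ee^{g^\top\Pi z/\sqrt2}\le\mathbb Ee^{|\Pi z|^2/4}\le2^{m/8}.$$

Fix a subspace $\mathcal W$ of dimension at most $m/4-r$. Let $\Pi_i$ project onto $\mathcal W+\operatorname{span}(g_1,\dots,g_{i-1})$. Successive conditioning and Markov's inequality give

$$\Pr\Big\{\sum_{i\le r}|\Pi_ig_i|^2\ge\frac{mr}2\Big\}\le(2/e)^{mr/8}\le e^{-mr/27}<258^{-M}.$$

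Hence some $G\in\mathcal G$ has $\sum_i|g_i-\Pi_ig_i|^2>mr/2$. Choose such matrices $G^1,\dots,G^q$ in turn, where $q=\lfloor K/(4r)\rfloor$ and $\mathcal W$ is the span of the columns chosen earlier.

*Step 4: exchanging columns.* Form an $m\times K$ matrix $H$ by taking its $j$th group of $r$ consecutive columns from the same positions in $A(G^j)$, for $j\in[q]$. Take the remaining columns from $A(G^1)$.

Apply Gram–Schmidt to the first $qr$ columns of $H$. The residual lengths are at most one, and their squares sum to at least $qr/2$. Pairing $H$ with the resulting orthonormal vectors gives $\|H\|_*\ge qr/2\ge K/16$.

Make the same selection of columns from the matrices in (5). The result is $B=\frac12[H+(1-\eta)\bar A+\eta E]$, where the columns of $E$ have length at most one. Each constraint in (3) involves only one column, so $\beta^*$ is feasible for $B$. Moreover,

$$\|B\|_*\ge\tfrac12\Big(\frac K{16}-\sqrt{rK}-\frac K{64}\Big)\ge\frac K{64}.$$

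By (1), $\sqrt K/64\le\Phi(B)\le\Psi(B)\le2\alpha\sqrt r$. This proves (4). □

### 3.2. Lower Bound Quality

Proposition 1 matches Theorem 1 when $K\ge m$. For smaller $K$, we combine splitting with a standard random embedding of the kind introduced by Kashin (1977).

**Proposition 2.** *If $d\le K\le m$, there is a convex approximation with at most $Cmd$ shared variables and ratio at most $C(\sqrt{K/d}+\log(2d))$.*

*Proof.* The proof is in Appendix A. □

**Corollary 1.** *The best ratio attainable with $M$ shared variables is $\Theta\big(\sqrt{m\min\{K,m\}/M}\big)$ in each of the following ranges:*

*(i) $K\ge m$ and $3m\le M\le m^2$, where vector splitting attains it;*

*(ii) $K<m$ and $Cm\le M\le mK/\log^2(2K)$.*

*Proof.* Theorem 1 gives the lower bounds. For (i), use (2) with $d=\lfloor M/m\rfloor-1$ and $P=\lceil m/d\rceil$. For (ii), use Proposition 2 with $d=\lfloor M/(Cm)\rfloor$. In this range, $\log(2d)\le\sqrt{K/d}$. □

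### 3.3. Generalized Moments

**Corollary 2.** *Let $\varphi:\mathbb R^m\to\mathbb R^M$ be measurable and let $\mathcal C\subseteq\mathbb R^M$ be any set. Suppose that $\mathcal D'=\{\mathbb P:\mathbb E_{\mathbb P}\varphi\in\mathcal C\}$ contains every finitely supported member of $\mathcal D$. Then*

$$\sup_{0\ne A\in\mathbb R^{m\times m}}\ \frac{\sup_{\mathbb P\in\mathcal D'}\mathbb E_{\mathbb P}f_A}{\Phi(A)}\ \ge\ \frac{m}{3400\sqrt{M+m+2}}.$$

*Proof.* Denote the left side by $\alpha$, and assume that it is finite. By Lemma 1 and compactness of the unit sphere, there are finitely supported $\mathbb P_1,\dots,\mathbb P_L\in\mathcal D$ with $\max_l\mathbb E_{\mathbb P_l}f_A\ge\Phi(A)/2$ for all $A$. Let $\Xi$ be the union of their supports.

Let $h(A)$ be the largest expected loss among distributions on $\Xi$ whose $\varphi$-moments equal those of a mixture of the $\mathbb P_l$. All such distributions are in $\mathcal D'$, so $\Phi\le2h\le2\alpha\Phi$. Linear programming duality gives

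$$h(A)=\min_{z,s,y}\big\{z:\ z\ge s+y^\top\mathbb E_{\mathbb P_l}\varphi\ \ \forall l,\quad s+y^\top\varphi(\xi)\ge|a_k^\top\xi|\ \ \forall\xi\in\Xi,\ \forall k\big\}.$$

Thus $2h$ is a convex approximation with $M+2$ shared variables and ratio $2\alpha$. Apply Theorem 1. □

## 4. Quadratic Moments

We now determine the constant for ambiguity sets of the form

$$\mathcal D'=\big\{\mathbb P:\ \big(\mathbb E_{\mathbb P}\,\xi,\ \mathbb E_{\mathbb P}\,\xi^\top B_1\xi,\dots,\mathbb E_{\mathbb P}\,\xi^\top B_M\xi\big)\in\mathcal C\big\}\ \supseteq\ \mathcal D.\tag{6}$$

The matrices $B_j\in\mathbb S^m$ and the set $\mathcal C$ are arbitrary. Splitting into $P$ sub-vectors of length $d=m/P$ has this form with $M=m(d+1)/2$.

For a subspace $\mathcal L\subseteq\mathbb S^m$ that contains $I$, define

$$\vartheta(\mathcal L)=\max\{\lambda_{\max}(X):\ X\succeq0,\ X-I\perp\mathcal L\}.\tag{7}$$

Every feasible $X$ has trace $m$. When $\mathcal L$ consists of the matrices supported on the diagonal and the edges of a graph, (7) is the Lovász number of that graph.

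**Lemma 3.** *If $\mathcal L$ contains $I,B_1,\dots,B_M$, there is a unit vector $a$ with*

$$\sup_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}|a^\top\xi|=1,\qquad\sup_{\mathbb P\in\mathcal D'}\mathbb E_{\mathbb P}|a^\top\xi|\ge\sqrt{\vartheta(\mathcal L)}.$$

*Proof.* Let $X$ attain $\vartheta=\vartheta(\mathcal L)$, and let $a$ be a leading unit eigenvector. Take $\xi=\pm\sqrt\vartheta\,a+\zeta$ with a uniform sign, where $\zeta$ is an independent centered Gaussian vector with covariance $X-\vartheta aa^\top$. The moments of $\xi$ listed in (6) equal those of the standard Gaussian distribution, which is in $\mathcal D$. Hence the law of $\xi$ is in $\mathcal D'$. Also, $|a^\top\xi|=\sqrt\vartheta$ almost surely. The first equality follows from (1) with $K=1$. □

**Example 1.** Let $\mathcal L$ be the space of block-diagonal matrices with $P$ blocks. A feasible $X$ has identity diagonal blocks, so $X\preceq PI$ by Cauchy–Schwarz. Choose a unit vector $v_i$ supported on each block and put $v=\sum_iv_i$. Then $X=vv^\top+I-\sum_iv_iv_i^\top$ is feasible and $Xv=Pv$. Hence $\vartheta(\mathcal L)=P$.

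### 4.1. Explicit Lower Bound

The next proof counts degrees of freedom by Gaussian integration by parts, as in C. Stein (1981).

**Theorem 2.** *If $I\in\mathcal L\subseteq\mathbb S^m$ and $\dim\mathcal L=N$, then*

$$\vartheta(\mathcal L)\ge\frac49\cdot\frac{m^2}{3N+m}.$$

*Proof.* Let $k=\lceil3N/m\rceil$ and $\eta>0$. For $G\in\mathbb R^{m\times k}$, define

$$h(G)=\min_{Q\in\mathcal L,\ Q\succ0}\ \operatorname{tr}Q+\operatorname{tr}(G^\top Q^{-1}G)+\eta\operatorname{tr}Q^{-1}.$$

The objective has a positive definite Hessian in $Q$, and it diverges at the boundary and at infinity. So the minimizer $Q=Q(G)$ is unique and smooth in $G$. The objective is jointly convex, so $h$ is convex. Its gradient is $2V$, where $V=Q^{-1}G$.

The optimality condition says that $X=VV^\top+\eta Q^{-2}$ is feasible in (7). Hence $\|V\|^2\le\vartheta(\mathcal L)$ and $\eta\operatorname{tr}Q^{-2}\le m$. Since $Q\in\mathcal L$,

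$$\operatorname{tr}Q=Q\bullet X=G\bullet V+\eta\operatorname{tr}Q^{-1}\le G\bullet V+m\sqrt\eta.\tag{8}$$

Let $J$ be the Jacobian of $G\mapsto V$. It is PSD because $h$ is convex. The derivative of $G\mapsto Q$ has a kernel of dimension at least $\ell=mk-N$, and on this kernel $J(H)=Q^{-1}H$. For orthonormal $H_1,\dots,H_\ell$ in the kernel, Cauchy–Schwarz gives

$$\operatorname{tr}J\ge\sum_iH_i\bullet Q^{-1}H_i\ge\frac{\ell^2}{\sum_iH_i\bullet QH_i}\ge\frac{\ell^2}{k\operatorname{tr}Q}.$$

Now let $G$ be standard Gaussian and put $w=\mathbb E[G\bullet V]$. Integration by parts gives $w=\mathbb E\operatorname{tr}J$. Smooth cutoffs justify this, because $V$ is bounded and $\operatorname{tr}J\ge0$. By (8) and Jensen's inequality,

$$w(w+m\sqrt\eta)\ge\ell^2/k.$$

On the other hand, $w\le\sqrt{\vartheta(\mathcal L)}\,\mathbb E\|G\|_*\le k\sqrt{m\,\vartheta(\mathcal L)}$. Letting $\eta\to0$, we obtain

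$$\vartheta(\mathcal L)\ge\frac mk\Big(1-\frac N{mk}\Big)^2\ge\frac49\cdot\frac{m^2}{3N+m}.\qquad\square$$

### 4.2. Asymptotically Exact Lower Bound

**Theorem 3.** *If $m\ge3$, $I\in\mathcal L\subseteq\mathbb S^m$ and $\dim\mathcal L=N$, then*

$$\vartheta(\mathcal L)\ \ge\ \bigg(1-C\Big(\frac{m\log^3m}{N}\Big)^{1/6}\bigg)\frac{m^2}{2N}.$$

The Caro–Wei proof of Turán's theorem weights each vertex by its inverse degree (see Alon and Spencer 2016). Our first lemma supplies a matrix version of these weights. It is a regularized scaling in the manner of Lewis (1978) and Forster (2002).

**Lemma 4.** *For any $\rho,\kappa>0$, there is $W\succ0$ such that an orthonormal basis $E_1,\dots,E_N$ of $W^{1/2}\mathcal LW^{1/2}$ satisfies*

$$\sum_iE_i^2+\rho I=(W^2+W/\kappa)^{-1}.\tag{9}$$

*Proof.* The proof is in Appendix B.1. □

The second lemma bounds a quadratic random matrix with the correct leading constant. The usual inequalities would multiply this constant by $\log m$.

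**Lemma 5.** *Let $m\ge3$ and $0<\sigma\le1$. Suppose that $F_1,\dots,F_N\in\mathbb S^m$ satisfy*

$$\Big\|\sum_iF_i\otimes F_i\Big\|\le1,\qquad\sum_{i,j}(F_i\bullet F_j)F_iF_j\preceq\sigma^2I.$$

*For a standard Gaussian vector $g$, put $Y=\sum_i(g^\top F_ig)F_i$. Then*

$$\mathbb E\lambda_{\max}(Y)\le2+\|\mathbb EY\|+C\sigma^{2/3}\log m.$$

*Proof.* The proof is in Appendix B.2. □

*Proof of Theorem 3.* Put $\bar d=N/m$ and $\varepsilon=(\log^3m/\bar d)^{1/6}$. We may assume $\varepsilon<1/2$. Apply Lemma 4 with $\rho=\varepsilon\bar d$ and $\kappa=\bar d^{1/2}\varepsilon^{-3/2}$, and write $R=\sum_iE_i^2$. By (9), $R$ commutes with $W$, and

$$W^2\preceq I/\rho,\qquad WRW\preceq I,\qquad W^{1/2}RW^{1/2}\preceq\kappa I.\tag{10}$$

The left side of (9) has trace $N+\rho m$, so its inverse has trace at least $m^2/(N+\rho m)$. Also, $\operatorname{tr}W/\kappa\le m/(\kappa\sqrt\rho)=\varepsilon m/\bar d$. Therefore

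$$\operatorname{tr}W^2\ge(1-2\varepsilon)\,m^2/N.\tag{11}$$

First, we construct feasible points of (7). For $g\ne0$, let

$$F_i=W^{1/2}E_iW^{1/2},\qquad Y=\sum_i(g^\top F_ig)F_i,\qquad v=Wg.$$

For $B\in\mathcal L$, expanding $W^{1/2}BW^{1/2}$ in the basis $E_i$ gives $\sum_i(B\bullet F_i)F_i=WBW$. Hence $B\bullet Y=v^\top Bv$, that is, $vv^\top-Y\perp\mathcal L$. Taking $B=I$ shows that $\lambda=\lambda_{\max}(Y)$ is positive. The matrix

$$X=I+(vv^\top-Y)/\lambda\ \succeq\ vv^\top/\lambda$$

is feasible in (7), so $|v|^2\le\vartheta(\mathcal L)\lambda$. Averaging over a standard Gaussian $g$ gives

$$\operatorname{tr}W^2\le\vartheta(\mathcal L)\,\mathbb E\lambda_{\max}(Y).\tag{12}$$

Next, we check the hypotheses of Lemma 5. The symmetric matrix $\sum_iF_i\otimes F_i$ represents the map $Z\mapsto\sum_iF_iZF_i$. This map is similar to $Z\mapsto\sum_i(WE_i)Z(WE_i)^\top$, which is a contraction in operator norm because $WRW\preceq I$. Its eigenvalues therefore lie in $[-1,1]$, which is the first hypothesis.

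The Gram matrix $(F_i\bullet F_j)$ has norm at most $\|W\|^2\le1/\rho$. By (10),

$$\sum_{i,j}(F_i\bullet F_j)F_iF_j\preceq\frac1\rho\,W^{1/2}\Big(\sum_iE_iWE_i\Big)W^{1/2}\preceq\frac\kappa{\rho^{3/2}}I=\frac{\varepsilon^3}{\log^3m}I.$$

So the second hypothesis holds with $\sigma^{2/3}=\varepsilon/\log m$.

Finally, $\mathbb EY=\sum_i(I\bullet F_i)F_i=W^2$ has norm at most $1/\rho\le\varepsilon$. Lemma 5 gives $\mathbb E\lambda_{\max}(Y)\le2+C\varepsilon$. The theorem follows from (11) and (12). □

### 4.3. Consequences

**Corollary 3.** *Let $m=Pd\ge3$ with $P\ge2$. Let $\mathcal D'$ have the form (6) with $M\le m(d+1)/2$. There is a loss $|a^\top\xi|$ whose worst-case expectation is one over $\mathcal D$, and over $\mathcal D'$ is at least*

$$\big(1-C(\log^3m/d)^{1/6}\big)\sqrt P.$$

*If $d\ge10$, it is also at least $\sqrt P/2$.*

*Proof.* Extend the span of $I,B_1,\dots,B_M$ to dimension $N=m(d+1)/2+1$. Apply Lemma 3 with Theorems 3 and 2. For the second claim, note that $3N+m\le\frac{16}9md$ when $d\ge10$. □

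**Remark 1.** The distribution in Lemma 3 has $\mathbb E|\xi|^2=m$, so it lies in every sufficiently large Wasserstein ball around an empirical distribution. For such radii, the same lower bounds on the ratio hold when the covariance constraint is compressed in the combined ambiguity set of Cheramin et al. (2022). We make no claim for small radii.

**Corollary 4.** *(i) Fix an integer $P\ge2$. The largest dimension of a subspace of $\mathbb S^m$ on which $\lambda_{\max}\le-(P-1)\lambda_{\min}$ is $(1-1/P+o(1))\,m^2/2$ as $m\to\infty$.*

*(ii) Let $n\ge3$, and let $\mathcal L$ be a space of $n\times n$ Hermitian matrices that contains $I$ and has real dimension $N$. Define $\vartheta(\mathcal L)$ by (7) over Hermitian $X$. Then*

$$\vartheta(\mathcal L)\ge\big(1-C(n\log^3n/N)^{1/6}\big)\,n^2/N.$$

*Proof.* (i) For such a subspace $\mathcal V$, the space $\mathcal L=\mathcal V^\perp+\mathbb RI$ has $\vartheta(\mathcal L)\le P$. Theorem 2 gives $\dim\mathcal L=\Omega(m^2)$. Theorem 3 then gives $\dim\mathcal L\ge(1-o(1))m^2/(2P)$.

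The matrices with $P$ zero diagonal blocks of nearly equal size attain the bound. To check the eigenvalue condition for such a matrix $\Delta\ne0$, apply Example 1 to $I+\Delta/|\lambda_{\min}(\Delta)|$.

(ii) Identify $\mathbb C^n$ with $\mathbb R^{2n}$, and let $O$ represent multiplication by $\sqrt{-1}$. Apply Theorem 3 with $m=2n$, and replace the optimal $X$ by $(X+OXO^\top)/2$. This represents a feasible Hermitian matrix, and its largest eigenvalue is at least half that of $X$. □

In (ii), the block-diagonal matrices with equal blocks have $\vartheta=n^2/N$, so the leading constant is sharp.

## 5. Conclusions

We determined, up to constants and in the ranges of Corollary 1, how accurately a convex formulation with $M$ shared variables can approximate moment-based DRO with the losses $f_A$. For $K\ge m$, no choice of cones, auxiliary variables or moment functions improves on the order achieved by vector splitting. Among enlargements defined by quadratic moments, splitting also has the best leading constant once the sub-vectors are much longer than $\log^3m$.

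Two questions remain open. One is whether the factor $\log^3m$ can be removed from Theorem 3. The other is whether nonquadratic moments can improve the leading constant.

## Appendix A: Proof of Proposition 2

We use Gaussian concentration and the standard estimates for Gaussian matrices and nets (Vershynin 2018). Let $J=\lceil C_0m/d\rceil$, where $C_0$ is a large constant. Let $G$ be a $Jd\times m$ standard Gaussian matrix with $d\times m$ blocks $G_1,\dots,G_J$. Then $\|G\|\le3\sqrt{Jd}$ with probability at least $1-e^{-Jd/2}$.

For $r\le K$, put $w_r=\min\{r,d\}\sqrt{\max\{r,d\}}$. For an $m\times r$ matrix $U$ with orthonormal columns, let $h(U)=\sum_j\|G_jU\|_*$. The matrix $GU$ is standard Gaussian, and $\|B\|_*\ge\|B\|_F^2/\|B\|$ gives $\mathbb Eh(U)\ge cJw_r$. As a function of $GU$, $h$ is $\sqrt{J\min\{r,d\}}$-Lipschitz in the Frobenius norm. Hence

$$\Pr\{h(U)<cJw_r/2\}\le e^{-c^2Jrd/8}.$$

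Put $\delta=c/12$. The matrices $U$ have a Frobenius $\delta\sqrt r$-net of size at most $(1+2/\delta)^{mr}$. When $\|G\|\le3\sqrt{Jd}$, moving to the net changes $h$ by at most $3\delta Jw_r$. For large $C_0$, a union bound therefore gives a matrix $G$ with

$$\|G\|\le3\sqrt{Jd},\qquad h(U)\ge cJw_r/4\quad\text{for all }r\le K\text{ and all }U.$$

Let $B\in\mathbb R^{m\times K}$ have singular values $s_1\ge s_2\ge\cdots$, and let $U_r$ consist of its first $r$ left singular vectors. Then $\sum_j\|G_jB\|_*\ge s_rh(U_r)\ge cJw_rs_r/4$. Since

$$\sum_{r\le K}\frac1{w_r}\le\frac{C\big(\log(2d)+\sqrt{K/d}\big)}{\sqrt d},$$

summing the bounds on $s_r$ gives

$$\sum_j\|G_jB\|_*\ \ge\ \frac{c'J\sqrt d}{\log(2d)+\sqrt{K/d}}\,\|B\|_*.$$

Take $B=AD_p$, and apply Lemma 1 and Proposition 1 to $GA$ with its $J$ row blocks. We obtain

$$\frac{c'J\sqrt d}{\log(2d)+\sqrt{K/d}}\,\Phi(A)\ \le\ \Phi_{\rm s}(GA)\ \le\ \sqrt J\,\|G\|\,\Phi(A)\ \le\ 3J\sqrt d\,\Phi(A).$$

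A constant multiple of $\Phi_{\rm s}(GA)$ has the required ratio. By (2), it has $Jd(d+1)/2+2\le Cmd$ shared variables. □

## Appendix B: Proofs for Section 4

### B.1. Proof of Lemma 4

Fix an orthonormal basis $B_1,\dots,B_N$ of $\mathcal L$. Let $\Gamma(W)=(\operatorname{tr}B_iWB_jW)_{ij}$ be the Gram matrix of the matrices $W^{1/2}B_iW^{1/2}$. Put $\psi(w)=\int_w^\infty(s^3+s^2/\kappa)^{-1}ds$, and consider

$$j(W)=\log\det\Gamma(W)+2\rho\log\det W+2\operatorname{tr}\psi(W),\qquad W\succ0.$$

We have $\Gamma(W)\succeq\lambda_{\min}(W)^2I$ and $\psi>0$, and $\psi(w)\sim\kappa/w$ as $w\to0$. So $j$ tends to $+\infty$ as $\lambda_{\min}(W)\to0$. If $\lambda_{\min}(W)$ stays away from zero and $\|W\|\to\infty$, the second term makes $j$ tend to $+\infty$. Hence $j$ has a minimizer $W$.

A change of basis of $\mathcal L$ adds a constant to $j$. We may therefore compute derivatives in the basis $W^{-1/2}E_iW^{-1/2}$. Along the path $W^{1/2}(I+tH)W^{1/2}$, the Gram matrix then has entries $\operatorname{tr}\big(E_i(I+tH)E_j(I+tH)\big)$. The derivative of $j$ at $t=0$ is

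$$2H\bullet\Big(\sum_iE_i^2+\rho I-(W^2+W/\kappa)^{-1}\Big).$$

It vanishes for every symmetric $H$, which proves (9). □

### B.2. Proof of Lemma 5

Consider a symmetric block matrix $T=(T_{ab})_{a,b\in[m]}$ whose blocks have order at most $m^2$. Define

$$Y_T=\sum_{a,b}g_ag_bT_{ab},\qquad T^\Gamma=(T_{ba})_{a,b},\qquad\nu(T)=\Big\|\sum_{a,b}T_{ab}T_{ab}^\top\Big\|^{1/2}.$$

Then $Y_{T^\Gamma}=Y_T$. The function $\nu$ is a norm, $\nu(T^\Gamma)=\nu(T)$, and $\nu(T)^2$ is the norm of the sum of the diagonal blocks of $T^2$.

For independent standard Gaussian vectors $x$ and $y$, the iterated noncommutative Khintchine inequality states that

$$\mathbb E\Big\|\sum_{a,b}x_ay_bT_{ab}\Big\|\le C\log m\cdot\max\{\|T\|,\|T^\Gamma\|,\nu(T)\}$$

(Haagerup and Pisier 1993; see also Bandeira et al. 2025). Let $g'$ be an independent copy of $g$, and take $x=(g+g')/\sqrt2$ and $y=(g-g')/\sqrt2$. Then $g_ag_b-g'_ag'_b=x_ay_b+y_ax_b$, so Jensen's inequality gives

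$$\mathbb E\|Y_T-\mathbb EY_T\|\le C\log m\cdot\max\{\|T\|,\|T^\Gamma\|,\nu(T)\}.\tag{13}$$

*Step 1: the large eigenvalues.* Let $T=\sum_iF_i\otimes F_i$. Then $Y=Y_T$, $T^\Gamma=T$ and $\|T\|\le1$. Both partial traces of $T^2$ equal $\sum_{i,j}(F_i\bullet F_j)F_iF_j$, which is at most $\sigma^2I$.

Put $\theta=\sigma^{2/3}$. Let $S$ be the part of the spectral decomposition of $T$ with $|\lambda_s|>\theta$. View its orthonormal eigenvectors as $m\times m$ matrices $U_s$, so that

$$S_{ab}(k,l)=\sum_s\lambda_sU_s(a,k)U_s(b,l).$$

Taking partial traces in $S^2\preceq T^2$ gives $\nu(S)\le\sigma$. Since $\sigma^2/\theta=\theta^2$, it also gives

$$\sum_s|\lambda_s|U_sU_s^\top\preceq\theta^2I,\qquad\sum_s|\lambda_s|U_s^\top U_s\preceq\theta^2I.\tag{14}$$

The bilinear form of $S^\Gamma$ at matrices $X$ and $Z$ is $\sum_s\lambda_s(XU_s^\top)\bullet(U_sZ^\top)$. By Cauchy–Schwarz and (14), $\|S^\Gamma\|\le\theta^2$.

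*Step 2: the remainder.* Put $T_0=T-S-S^\Gamma$, so that $Y=2Y_S+Y_{T_0}$. We have

$$T_0^\Gamma=T_0,\qquad\|T_0\|\le\theta+\theta^2,\qquad\nu(T_0)\le3\sigma.$$

Moreover, $\mathbb EY_S=\sum_s\lambda_sU_s^\top U_s$ has norm at most $\theta^2$. Hence (13) gives

$$\mathbb E\|Y_{T_0}\|\le\|\mathbb EY\|+C\theta\log m.\tag{15}$$

*Step 3: the main term.* We have $Y_S=\sum_s\lambda_s(U_s^\top g)(U_s^\top g)^\top$. Discard the terms with $\lambda_s<0$, and put $L_s=\sqrt{\lambda_s}\,U_s$ for the others. Then $\lambda_{\max}(Y_S)$ is at most the norm of the Gram matrix $(g^\top L_sL_t^\top g)_{s,t}$.

This Gram matrix is $Y_{T_1}$, where $(T_1)_{ab}(s,t)=(L_sL_t^\top)(a,b)$. By orthonormality, $\mathbb EY_{T_1}=\operatorname{diag}(\lambda_s)\preceq I$. We bound the three quantities in (13).

- The matrix $T_1$ is the Gram matrix of the rows of all the $L_s$. So $T_1\succeq0$ and $\|T_1\|=\|\sum_sL_s^\top L_s\|\le\theta^2$.
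- It follows that $T_1^2\preceq\theta^2T_1$. The diagonal blocks of $T_1$ sum to $\mathbb EY_{T_1}$, so $\nu(T_1)\le\theta$.
- The bilinear form of $T_1^\Gamma$ at vectors $(x_s)$ and $(y_t)$ is $\sum_{s,t}(L_s^\top y_t)^\top(L_t^\top x_s)$. By Cauchy–Schwarz and (14), $\|T_1^\Gamma\|\le\theta^2$.

Thus (13) gives $\mathbb E\lambda_{\max}(Y_S)\le1+C\theta\log m$. Together with (15), this proves the lemma. □
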